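\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}

\title{A Short Proof of Ordinality in\\ Three-Agent Random Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heo and Manjunath showed that when three objects are allocated by lottery to
three agents who rank them strictly, any rule satisfying efficiency,
strategy-proofness, non-bossiness, and normalized cone continuity is ordinal.
We give a short, self-contained proof of this theorem. It rests on two facts.
An agent whose cardinal report matters can obtain a lottery with full support.
When one agent has such a lottery, nobody else's cardinal report matters. The
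same proof gives their three-agent extension beyond expected utility.

\bigskip\noindent
{\it JEL} classification: C70, D61, D82.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{random allocation} rule assigns indivisible objects by lottery, one to
each agent. Rules differ in how much they need to know about preferences. The
pseudomarket of \citet{HZ} uses Bernoulli utilities, whereas the
\emph{ordinal} rules studied by \citet{BM} use only rankings of the objects.

Ordinality can be a consequence of other requirements. \citet{EMMS} derive it
from strategy-proofness and a uniform continuity condition. \citet{HM},
henceforth HM, ask for much less continuity and add efficiency and
non-bossiness. They prove that these axioms force ordinality when there are
three agents and three objects and no agent is indifferent between two
objects. Their proof, the only one we know of, takes nine lemmata. Much of it
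is a case analysis that follows lotteries along the edges and through the
vertices of the simplex.

We prove the same theorem without that case analysis. Our starting point is
that if an agent changes her lottery without changing her reported ranking,
then \emph{all three} of her probabilities move, in known directions. The
lotteries she passes through on the way therefore have full support
(Lemma~\ref{lem:interior}). Efficiency allows two agents to have full support
only if their preferences over lotteries coincide. It follows that when one
agent has full support, the others' cardinal reports are irrelevant, and hence
that nobody shares her ranking (Lemma~\ref{lem:others}). A single misreport
then shows that no cardinal report matters.

Several ingredients come from HM. They describe a utility by a ranking and one
number, as we do. They combine two incentive constraints to obtain
monotonicity, a device familiar from \citet{Myerson}. The trades in our
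Lemma~\ref{lem:trade} are theirs, the final misreport is taken from the proof
of their Lemma~8, and our last step is the argument for their Theorem~2. The
saving comes from proving Lemma~\ref{lem:interior} first, directly and without
efficiency. HM reach a comparable statement only in their Lemma~9, as a
consequence of the preceding ones. Once it is available, a short connectedness
argument gives Lemma~\ref{lem:others}, whose conclusions HM obtain in the
course of their Lemmata~3--8.

Section~\ref{sec:model} recalls the model and axioms, and
Section~\ref{sec:main} contains the proof. Section~\ref{sec:beyond} observes
that it also covers HM's extension beyond expected utility.

\section{The Model}
\label{sec:model}

The model is that of HM. There is a set $N$ of three agents and a set $A$ of
three objects. We write $\Delta(A)$ for the lotteries over $A$. A Bernoulli
utility $u_i:A\to\mathbb R$ values $x\in\Delta(A)$ at
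$u_i(x)=\sum_{o\in A}u_i(o)x_o$. The domain $\U$ consists of the Bernoulli
utilities that take three distinct values, and $\overline\U\subset\U$ consists
of those whose values sum to one. Each $u_i\in\U$ induces a strict ranking
$P(u_i)$ of $A$, and $P(u)=(P(u_i))_{i\in N}$. The ranking with $a$ first, $b$
second, and $c$ last is written $abc$.

An allocation is a nonnegative matrix $\pi=(\pi_{io})_{i\in N,o\in A}$ whose
rows and columns sum to one. Its row $\pi_i$ is the lottery of agent $i$. A
rule $\varphi$ selects an allocation $\varphi(u)$ at each $u\in\U^N$, with
rows $\varphi_i(u)$ and entries $\varphi_{io}(u)$.

\subsection{Axioms}

An allocation $\pi$ is efficient at $u$ if no allocation $\pi'$ satisfies
$u_i(\pi_i')\ge u_i(\pi_i)$ for all $i$, with at least one strict inequality.
The following conditions on a rule are required for all $u\in\U^N$, $i\in N$,
and $u_i'\in\U$.
\begin{description}
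\item[Efficiency.] The allocation $\varphi(u)$ is efficient at $u$.
\item[Strategy-proofness.]
  $u_i(\varphi_i(u))\ge u_i(\varphi_i(u_i',u_{-i}))$.
\item[Non-bossiness.] If $\varphi_i(u_i',u_{-i})=\varphi_i(u)$, then
  $\varphi(u_i',u_{-i})=\varphi(u)$.
\item[Normalized cone continuity.] The restriction of
  $\varphi(\cdot,u_{-i})$ to $\overline\U$ is continuous.
\end{description}

\section{Main Result}
\label{sec:main}

Call $\varphi$ \textbf{ordinal} if $P(u)=P(u')$ implies
$\varphi(u)=\varphi(u')$.

\begin{thm}[Heo and Manjunath]\label{thm:main}
With three agents and three objects, a rule on $\U^N$ that satisfies
efficiency, strategy-proofness, non-bossiness, and normalized cone continuity
is ordinal.
\end{thm}

Throughout this section, $\varphi$ satisfies the four axioms. We use the
following terms.
\begin{enumerate}
\item For a ranking $P=abc$ and $t\in(0,1)$, let $w_P^t\in\overline\U$ give
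  $(a,b,c)$ the utilities $(1,t,0)/(1+t)$. It orders lotteries $x$ by
  $x_a+tx_b$. We call these utilities \textbf{standard} and denote the set of
  them by $\W$. By normalized cone continuity, $\varphi(w_P^t,u_{-i})$ is
  continuous in $t$.
\item An agent \textbf{holds} an object if she receives it with positive
  probability. Her lottery is \textbf{interior} if she holds all three.
\item Agent $i$ is \textbf{inert} at $u$ if
  $\varphi(w_{P(u_i)}^t,u_{-i})=\varphi(u)$ for every $t\in(0,1)$.
\item A lottery $x$ \textbf{stochastically dominates} $y$ at $abc$ if
  $x_a\ge y_a$ and $x_a+x_b\ge y_a+y_b$. If also $x\ne y$, every Bernoulli
  utility with this ranking strictly prefers $x$ to $y$.
\end{enumerate}

We begin by showing that an agent whose cardinal report matters can obtain
interior lotteries.

\begin{lem}\label{lem:interior}
Fix $i$ and $u_{-i}$, and let $\pi(t)=\varphi(w_{abc}^t,u_{-i})$. If
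$\pi(\cdot)$ is not constant on an interval $I\subseteq(0,1)$, then there are
$r,r'\in I$ such that $\pi_i(r)$ and $\pi_i(r')$ are interior and
$\pi_{ia}(r)\ne\pi_{ia}(r')$.
\end{lem}

\begin{proof}
Write $x(t)=\pi_i(t)$. For $s<t$, let $\delta=x_b(t)-x_b(s)$.
Strategy-proofness at $w_{abc}^s$ and at $w_{abc}^t$ gives
\[
  s\delta\le x_a(s)-x_a(t)\le t\delta .
\]
So either $\delta=0$ and $x(s)=x(t)$, or $0<x_a(s)-x_a(t)<\delta$. As
probabilities sum to one, whenever $s<t$ and $x(s)\ne x(t)$ we have
\begin{equation}\label{eq:move}
  x_a(s)>x_a(t),\qquad x_b(s)<x_b(t),\qquad x_c(s)>x_c(t).
\end{equation}
By non-bossiness, there are $s<t$ in $I$ with $x(s)\ne x(t)$. By continuity,
every number strictly between $x_a(t)$ and $x_a(s)$ equals $x_a(r)$ for some
$r\in(s,t)$. Any such $x(r)$ differs from both $x(s)$ and $x(t)$, so it is
interior by \eqref{eq:move}:
\[
  x_a(r)>x_a(t)\ge0,\qquad x_b(r)>x_b(s)\ge0,\qquad x_c(r)>x_c(t)\ge0.
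  \qedhere
\]
\end{proof}

An agent with an interior lottery can supply any small trade. The next lemma
records what efficiency then implies for the other agents.

\begin{lem}\label{lem:trade}
Let $\pi$ be efficient at $u\in\W^N$, with $\pi_i$ interior and
$u_i=w_{abc}^s$. Let $j\ne i$.
\begin{enumerate}
\item[(i)] If $j$ holds an object $o$ and $i$ prefers $o$ to $o'$, then $j$
  also prefers $o$ to $o'$.
\item[(ii)] Suppose $u_j=w_{abc}^t$. If $t<s$, then $j$ does not hold $b$. If
  $t>s$, then $j$ does not hold both $a$ and $c$.
\end{enumerate}
In particular, $\pi_j$ can be interior only if $u_j=u_i$.
\end{lem}

\begin{proof}
If (i) failed, both agents would gain when $j$ gives $i$ a little of $o$ for
as much of $o'$. For (ii), let $m$ be the lottery with probability $s$ on $a$
and $1-s$ on $c$. Agent $i$ is indifferent between $m$ and $b$. If $t<s$ and
$j$ holds $b$, then $j$ gains by giving $i$ a little of $b$ for as much of
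$m$. If $t>s$ and $j$ holds $a$ and $c$, she gains from the reverse trade.
Either trade contradicts efficiency. Finally, if $\pi_j$ is interior, then (i)
gives $P(u_j)=abc$ and (ii) gives $t=s$.
\end{proof}

Combining the two lemmata gives the central step.

\begin{lem}\label{lem:others}
If $u\in\W^N$ and $\varphi_i(u)$ is interior, then each $j\ne i$ is inert at
$u$ and has $P(u_j)\ne P(u_i)$.
\end{lem}

\begin{proof}
Let $\pi=\varphi(u)$ and $\pi(t)=\varphi(w_{P(u_j)}^t,u_{-j})$. The set
$T=\{t\in(0,1):\pi(t)=\pi\}$ is nonempty because $u_j$ is standard. By
continuity, $T$ is closed in $(0,1)$, and each of its points lies in an open
interval $I$ on which $\pi_i(\cdot)$ is interior. By Lemma~\ref{lem:trade},
$\pi_j(\cdot)$ is interior at no more than one point of $I$. By
Lemma~\ref{lem:interior} applied to $j$, $\pi(\cdot)$ is constant on $I$. Thus
$T$ is also open, so $T=(0,1)$ and $j$ is inert.

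Suppose that $P(u_j)=P(u_i)=abc$. Since $j$ is inert, $\pi$ is efficient at
$(w_{abc}^t,u_{-j})$ for every $t$. Both conclusions of
Lemma~\ref{lem:trade}(ii) therefore apply, so $j$ receives $a$ for sure or $c$
for sure. This is impossible, because $i$ holds both.
\end{proof}

The last lemma is the familiar link between strategy-proofness and stochastic
dominance \citep[see][]{Gibbard,BM}.

\begin{lem}\label{lem:sd}
If $i$ is inert at $u$, then $\varphi_i(u)$ stochastically dominates
$\varphi_i(u_i',u_{-i})$ at $P(u_i)$ for every report $u_i'$. In particular,
no report gives her a higher probability of her top object.
\end{lem}

\begin{proof}
Call the two lotteries $x$ and $y$, and let $P(u_i)=abc$. Agent $i$ receives
$x$ at each $w_{abc}^t$, so strategy-proofness gives $x_a+tx_b\ge y_a+ty_b$
for all $t\in(0,1)$. Let $t\to0$ and $t\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
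\emph{Step 1: Every agent is inert at every profile in $\W^N$.}
Suppose that $i$, with ranking $abc$, is not inert at some such profile.
Lemma~\ref{lem:interior} gives $u,u'\in\W^N$ that differ only in $i$'s
parameter $t$, such that her lottery is interior at both and
$\varphi_{ia}(u)\ne\varphi_{ia}(u')$.

By Lemma~\ref{lem:trade}(i), anyone who holds $a$ at $u$ or $u'$ ranks it
first. Some agent $k\ne i$ holds $b$ at $u$. She prefers $b$ to $c$ by
Lemma~\ref{lem:trade}(i), and her ranking is not $abc$ by
Lemma~\ref{lem:others}, so she does not rank $a$ first. At both profiles,
then, the third agent $j$ receives the whole positive share of $a$ that $i$
leaves. Hence $j$ ranks $a$ first, and
\begin{equation}\label{eq:differ}
  \varphi_{ja}(u)\ne\varphi_{ja}(u').
\end{equation}

Obtain $v$ from $u$, and $v'$ from $u'$, by changing $j$'s report to
$w_{abc}^{1/2}$. Both $i$ and $j$ are inert at $v$ and $v'$. Otherwise
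Lemma~\ref{lem:interior} would give one of them an interior lottery while they
share a ranking, contrary to Lemma~\ref{lem:others}. Agent $j$ is also inert
at $u$ and $u'$, by Lemma~\ref{lem:others}. Therefore
\[
  \varphi_{ja}(u)=\varphi_{ja}(v)=\varphi_{ja}(v')=\varphi_{ja}(u').
\]
The middle equality holds because $i$ is inert at $v$. The outer ones follow
from Lemma~\ref{lem:sd}, because $j$ is inert and ranks $a$ first at all four
profiles. This contradicts \eqref{eq:differ}.

\medskip\noindent
\emph{Step 2: The rule is ordinal.}
Changing one report at a time, Step~1 shows that there is a function $f$ with
$\varphi(u)=f(P(u))$ on $\W^N$. We extend this equality to every profile $u$
by induction on the number of agents whose utility is not standard. Let $i$ be
such an agent. By the induction hypothesis,
$\varphi(w_{P(u_i)}^t,u_{-i})=f(P(u))$ for every $t$, so $i$ is inert at these
profiles. By Lemma~\ref{lem:sd}, $f_i(P(u))$ stochastically dominates
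$\varphi_i(u)$ at $P(u_i)$. The two lotteries are equal, since otherwise $i$
would gain at $u$ by reporting $w_{P(u_i)}^t$. Non-bossiness gives
$\varphi(u)=f(P(u))$.
\end{proof}

\section{Beyond Expected Utility}
\label{sec:beyond}

HM also consider larger domains $\V$ of utility functions on $\Delta(A)$,
subject to three conditions:
\begin{enumerate}
\item $\V$ contains the expected utility function of every member of $\U$.
\item Each $u_i\in\V$ ranks the objects strictly, so that $P(u_i)$ is defined.
\item If $u_i\in\V$, $x\ne y$, and $x$ stochastically dominates $y$ at
  $P(u_i)$, then $u_i(x)>u_i(y)$.
\end{enumerate}
Rules, the axioms, and ordinality are defined with $\V$ in place of $\U$.
Continuity is still required only on $\overline\U$.

\begin{thm}[Heo and Manjunath]\label{thm:beyond}
With three agents and three objects, and $\V$ as above, a rule on $\V^N$ that
satisfies efficiency, strategy-proofness, non-bossiness, and normalized cone
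continuity is ordinal.
\end{thm}

\begin{proof}
The proof of Theorem~\ref{thm:main} applies unchanged. Step~1 involves only
standard utilities, and Lemma~\ref{lem:sd} places no restriction on the report
$u_i'$. Step~2 uses only conditions 2 and 3 about a utility that is not
standard.
\end{proof}

The argument depends on the size of the problem. Lemma~\ref{lem:interior}
obtains full support from the movement of three probabilities, and Step~1 uses
the fact that only one agent remains besides $i$ and $k$. It does not settle
HM's question about four or more agents.

\end{document}
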